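# Strategic Capacity Choice with Intermittent Generation: Existence of Equilibria under Logconcavity and Conditions for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a closed loop game in which firms build generation capacity and then sell in a perfectly competitive single-node spot market. Both demand and plant availability are random. Each firm has one technology. The firms share one operating cost but may differ in investment cost and availability. We prove that a pure Nash equilibrium exists whenever demand and availabilities are jointly logconcave and demand is not a linear combination of the availabilities. We then consider firms that draw on independent resources, under a smooth logconcave demand that is independent of the resources and makes some investment profitable. The equilibrium is unique if at most two firms share each intermittent resource. For any number of firms, it is unique under a regularity condition met by the logconcave uniform, beta, gamma and Weibull laws. In these markets the equilibrium solves a single optimization problem, and no investment subsidy can raise the expected price or, with inelastic demand, the loss-of-load probability. For logconcave availability densities that are analytic and positive at zero, the regularity condition is also necessary for uniqueness in all such markets.

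**Keywords:** electricity markets, intermittent generation, strategic investment, logconcavity, uniqueness of equilibrium, resource adequacy.

**JEL codes:** C62, C72, D43, L94, Q42

## 1 Introduction

This paper gives conditions under which a closed loop capacity game has an equilibrium, and only one, when the output of a plant depends on the weather. Such games are equilibrium problems with equilibrium constraints (EPECs). They are used to predict how subsidies, entry and price caps affect investment and reliability, and those predictions are hard to defend if the model may have no solution or several. In a low-carbon system most technologies have operating costs near zero, and they differ mainly in what they cost to build and when they are available. We analyze this kind of asymmetry.

The established theory assumes that installed capacity is always available. Murphy and Smeers (2005), Zöttl (2010), Grimm and Zoettl (2013) and Wogrin et al. (2013) study strategic investment under various forms of spot competition. Our starting point is Gürkan, Özdemir and Smeers (2013). They consider a competitive spot market, with either value-of-lost-load (VOLL) pricing or linear demand, and identify logconcavity of random demand as a condition for existence and uniqueness with symmetric firms. With a common operating cost, their game is a Cournot game whose inverse demand is the expected scarcity rent. Uniqueness in such games is studied by Amir (1996), Lagerlöf (2006), von Mouche and Quartieri (2013) and Leonardos and Melolidakis (2020).

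Less is known when availability is random. Deo and Corbett (2009) and Jansen and Özaltın (2017) solve Cournot models with random yields and a linear price, where only two moments of the yields matter. Scarcity pricing and curtailment rule out this simplification. Li, Sekar and Zhang (2018) let renewable producers compete in prices at the second stage. They obtain existence, and uniqueness among symmetric equilibria. For marginal cost pricing, Zhao et al. (2022) construct a near equilibrium with identical renewable investors. We know of no general existence or uniqueness theorem for heterogeneous intermittent generators facing competitive scarcity prices.

Intermittency removes both properties on which the earlier proofs rest. The expected scarcity rent need not be logconcave, and a firm's profit no longer depends on its rivals only through their total capacity. We find a replacement for each, with the following results.

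- **Existence.** If demand and availabilities are jointly logconcave and demand is not a linear combination of the availabilities, a pure equilibrium exists. Moreover, every solution of the first-order conditions is an equilibrium (Theorem 3.3). The number of firms, their investment costs and the correlations are unrestricted.
- **Uniqueness and reliability.** Suppose that the firms draw on independent logconcave resources, that demand is logconcave, smooth and independent of them, and that some investment is profitable. If each intermittent resource shared by three or more firms satisfies a regularity condition, the equilibrium is unique (Theorem 4.7). Subsidies and entry within this class of markets never raise the expected price or, under VOLL pricing, the loss-of-load probability (Corollary 4.8). This holds even when subsidized intermittent plants displace plants that are always available.
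- **Limits.** For logconcave densities that are analytic and positive at zero, the regularity condition exactly characterizes uniqueness in all such markets (Theorem 4.10). Joint logconcavity alone does not give uniqueness, even for two firms (Proposition 4.11).

The existence proof uses the inequality of Busemann (1949) and Ball (1988), much as Caplin and Nalebuff (1991) use the Prékopa–Borell theorem for price competition. The main new step is Proposition 4.6. It shows that if capacities change and the expected price does not fall, then marginal revenue rises for one of the resources that contracted most.

As in the existence and uniqueness analysis of Gürkan et al. (2013), each firm has one technology and there is no network congestion. We assume a common operating cost throughout, so we do not address their conjecture about firms with different operating costs.

Section 2 describes the model. Section 3 treats correlated availabilities, Section 4 treats independent resources, and Section 5 concludes. All proofs are in the Appendix.

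## 2 Set up

### 2.1 Notation

**Sets**

- $K$: finite set of firms

**Parameters**

- $c$: common unit operating cost
- $\kappa_k>0$: unit capacity cost of firm $k$
- $\xi_k\ge0$: random output available per unit of capacity of firm $k$
- $D$: random demand at price $c$
- $\gamma\in(0,\infty]$: slope of inverse demand
- $V\in(c,\infty]$: price cap, with $v=V-c$; at least one of $\gamma$ and $V$ is finite

**Variables**

- $x_k\ge0$: capacity of firm $k$
- $Q(x)=\sum_k x_k\xi_k$: total available output

### 2.2 The Spot Market and the First Stage Game

Inverse demand at quantity $q$ is $\min\{V,\,c+\gamma(D-q)\}$. The case $V=\infty$ is linear demand with a random intercept. The case $\gamma=\infty$ is inelastic demand with VOLL pricing.

If $Q(x)\ge D$, the competitive price is $c$ and surplus output is curtailed. Otherwise all available output is sold. The spot price is therefore $c+\phi(D-Q(x))$, where

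$$\phi(z)=\min\{v,\gamma z\}\ \text{ for } z>0,\qquad \phi(z)=0\ \text{ for } z\le0 .$$

The function $\phi$ is nondecreasing and logconcave. The expected scarcity rent and the expected profit of firm $k$ are

$$B_k(x)=E[\xi_k\,\phi(D-Q(x))],\qquad \Pi_k(x)=x_k\,(B_k(x)-\kappa_k).$$

An *equilibrium* is a pure Nash equilibrium of the game with payoffs $\Pi_k$. We write $MR_k(x)$ for the right derivative of $x_kB_k(x)$ in $x_k$. The expected price margin is

$$L(x)=E[\phi(D-Q(x))].$$

Under VOLL pricing, $L(x)/v$ is the loss-of-load probability.

### 2.3 Results from the Literature

A random vector is *logconcave* if it has a logconcave density on some affine subspace. This allows constant and identical coordinates. Logconcave densities are bounded and decay at least exponentially, so all moments are finite.

**Proposition 2.1** (Prékopa (1973)). *Integrating out some variables of a logconcave function gives a logconcave function. Consequently, affine images and independent sums of logconcave vectors are logconcave, and a logconcave random variable has a logconcave survival function.*

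Write $T_1\le_{\rm disp}T_2$ if the distance between any two quantiles of $T_1$ is at most the distance between the corresponding quantiles of $T_2$. Clearly $sT\le_{\rm disp}tT$ for $0\le s\le t$.

**Proposition 2.2** (Lewis and Thompson (1981); see Shaked and Shanthikumar (2007, Section 3.B)). *Let $Z$ be a logconcave random variable independent of $T_1$ and $T_2$. If $T_1\le_{\rm disp}T_2$, then $T_1+Z\le_{\rm disp}T_2+Z$.*

**Proposition 2.3** (Debreu (1952)). *A game with finitely many players has a pure equilibrium if the strategy sets are compact intervals and each payoff is continuous and quasiconcave in the player's own strategy.*

## 3 Two-stage Capacity Choice Model with Correlated Availability

**Assumption 3.1.** The vector $(D,(\xi_k)_{k\in K})$ is logconcave. If $\gamma=\infty$, then $D$ is not almost surely equal to a linear combination of the $\xi_k$.

Logconcavity does not pass to the scarcity rent. Take one firm, VOLL pricing with $v=1$, and independent standard exponential $D$ and $\xi$. Then $B(x)=(1+x)^{-2}$, which is logconvex. The next lemma shows that this example is the extreme case.

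**Lemma 3.2.** *Under Assumption 3.1, each $B_k$ is continuous. For fixed rival capacities, $B_k^{-1/2}$ is a nondecreasing convex function of $x_k$ with values in $(0,\infty]$.*

**Theorem 3.3 (Existence).** *Under Assumption 3.1:*

*(i) $\max\{MR_k,0\}$ is nonincreasing in $x_k$, and $\Pi_k$ is quasiconcave in $x_k$;*

*(ii) every solution of*

$$0\le \kappa_k-MR_k(x)\ \perp\ x_k\ge0,\qquad k\in K,\tag{1}$$

*is an equilibrium;*

*(iii) an equilibrium exists.*

By part (ii), a solution of the complementarity problem (1) needs no further check against large deviations.

## 4 Two-stage Capacity Choice Model with Independent Resources

We now group the firms by the resource they use, such as the wind in one region. Firms in one group have identical availability. Availabilities that differ by a constant factor reduce to this case by rescaling capacity.

**Assumption 4.1.**

(i) $K$ is partitioned into possibly empty groups $K_0,\dots,K_n$, and $\xi_k=\zeta_r$ for $k\in K_r$. Resource $0$ is always available: $\zeta_0=1$. Each intermittent resource $\zeta_r\ge 0$, $r\ge1$, has a logconcave density $f_r$.

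(ii) $D=D_0-\sum_{r\ge1}\beta_r\zeta_r$ with constants $\beta_r\ge0$, and $D_0,\zeta_1,\dots,\zeta_n$ are independent. The variable $D_0$ has a logconcave density, which is continuous on $[0,\infty)$ if $\gamma=\infty$.

(iii) $B_k(0)>\kappa_k$ for at least one firm $k$.

This implies Assumption 3.1. The main case is $\beta_r=0$. A positive $\beta_r$ represents existing price-taking capacity, or demand that rises when the resource is scarce.

### 4.1 Regular Availability Distributions

Let $f$ be a logconcave density whose support has interior $(a,b)$, where $0\le a<b\le\infty$. Let $f'$ be its right derivative and $e(t)=tf'(t)/f(t)$ its elasticity. For $\sigma\in(0,1]$ and $t\in(a,b)$, put

$$\psi_\sigma(t)=t\,\bigl(1-2\sigma-\sigma e(t)\bigr).$$

Consider a firm that owns a share $\sigma$ of a resource. Equation (6) in the Appendix shows that $\psi_\sigma(t)$ is the weight its marginal revenue places on the price margin when availability is $t$.

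**Definition 4.2.** The density $f$ is *$\sigma$-regular* if $a<s<t<b$ and $\psi_\sigma(s)>0$ imply $\psi_\sigma(t)>\psi_\sigma(s)$.

**Lemma 4.3.** *Let $f$ be logconcave.*

*(i) It is $\sigma$-regular for every $\sigma\in[1/2,1]$.*

*(ii) If $e$ is nonincreasing, it is $\sigma$-regular for every $\sigma\in(0,1]$. This covers the uniform densities, and the beta, gamma and Weibull densities with shape parameters at least one.*

*(iii) If $\psi_{1/3}$ is strictly increasing, it is $\sigma$-regular for every $\sigma\in(0,1/3]$.*

**Assumption 4.4.** Let $r\ge1$. If $\beta_r=0$, then $f_r$ is $(1/m)$-regular for $m=1,\dots,|K_r|$. If $\beta_r>0$, then $f_r$ is $\sigma$-regular for all $\sigma\in(0,1]$.

By Lemma 4.3(i), this is no restriction on a resource with $\beta_r=0$ and at most two firms. The number of firms on resource $0$ is never restricted.

### 4.2 Characterization of the Equilibrium

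Assumption 4.1 holds throughout this subsection. For $q\ge0$, let $P(q)=E[\phi(D_0-q)]$ and $w=-P'$. Then

$$w(q)=\gamma\Pr(q<D_0<q+v/\gamma)\quad\text{if }\gamma<\infty,$$

and $w$ is $v$ times the density of $D_0$ if $\gamma=\infty$. In both cases $w$ is bounded, continuous and logconcave on $[0,\infty)$.

Assumption 4.1(iii) gives $P(0)>0$, and we choose the unit of money so that $P(0)=1$. Thus $P(q)=\Pr(W>q)$ for a logconcave variable $W\ge0$ with density $w$. We take $W$ independent of the resources.

For a profile $x$, let $X_r=\beta_r+\sum_{k\in K_r}x_k$, with $\beta_0=0$. For any $X\in\mathbb R_+^{n+1}$, put $S_X=\sum_rX_r\zeta_r$ and

$$L(X)=E[P(S_X)],\qquad B_r(X)=E[\zeta_rP(S_X)],\qquad A_r(X)=E[\zeta_r^2\,w(S_X)].$$

These agree with the earlier $L$ and $B_k$. Profits are continuously differentiable, and

$$MR_k(x)=B_r(X)-x_kA_r(X),\qquad k\in K_r.\tag{2}$$

We first compare the price curves that a set of resources faces at two capacity vectors.

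**Lemma 4.5.** *Let $X,Y\in\mathbb R_+^{n+1}$ and let $I$ be a set of resources. Let $\rho\ge0$ and $\eta\ge1$ satisfy $\eta\rho\le1$ and $Y_j\ge\eta\rho X_j$ for all $j\notin I$. For $z\ge0$, define*

$$U(z)=E\Big[P\Big(z+\sum_{j\notin I}X_j\zeta_j\Big)\Big],\qquad \hat U(z)=E\Big[P\Big(\rho z+\sum_{j\notin I}Y_j\zeta_j\Big)\Big].$$

*(i) If $s<t$ and $\hat U(s)>U(s)$, then $\hat U(t)U(s)\ge\hat U(s)U(t)$ and $\hat U(t)\ge U(t)$.*

*(ii) If $\eta>1$, $z>0$, $U'(z)<0$ and $\hat U(z)\ge U(z)$, then $\hat U'(z)/\hat U(z)>U'(z)/U(z)$.*

The next proposition takes the place of the aggregation argument used in Cournot theory.

**Proposition 4.6.** *Let $X,Y\in\mathbb R_+^{n+1}$ satisfy $E[w(S_X)]>0$, $L(Y)\ge L(X)$, and $Y_r<X_r$ for some $r$. Let $I$ be the set of resources that minimize $Y_r/X_r$ among those with $X_r>0$. For each $r\in I$, fix $\sigma_r\in(0,1]$ and put*

$$M_r(X)=B_r(X)-\sigma_rX_rA_r(X),\qquad M_r(Y)=B_r(Y)-\sigma_rY_rA_r(Y).$$

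*Suppose that $M_r(X)>0$ for all $r\in I$, and that $f_r$ is $\sigma_r$-regular for all $r\in I\setminus\{0\}$. Then $M_r(Y)>M_r(X)$ for some $r\in I$.*

**Theorem 4.7 (Existence and Uniqueness).** *Under Assumptions 4.1 and 4.4, the game has exactly one equilibrium $x^*$. It is the unique solution of (1), and also the unique solution of*

$$\max_{x\ge0}\ L(x)\quad\text{subject to}\quad MR_k(x)\le\kappa_k\ \text{ for all }k\in K.\tag{3}$$

Among all profiles at which no firm wants to expand, the equilibrium is thus the one with the highest expected price. The EPEC reduces to a single optimization problem, although that problem need not be convex. Its constraints also give the comparative statics.

**Corollary 4.8 (Prices and Reliability).** *Let Assumptions 4.1 and 4.4 hold before and after each change below.*

*(i) Lowering any investment costs either leaves $x^*$ unchanged or strictly lowers $L(x^*)$. The decrease is strict if the cost of a firm with $x_k^*>0$ falls.*

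*(ii) Entry of firms, on existing or new resources, does not raise $L(x^*)$.*

*(iii) Under VOLL pricing, raising $V$ strictly lowers the loss-of-load probability.*

*(iv) Every profile $y$ with $B_k(y)\le\kappa_k$ for all $k$ has $L(y)<L(x^*)$. This includes every perfectly competitive investment equilibrium.*

**Remark 4.9.** The continuity requirement in Assumption 4.1(ii) cannot be dropped. Take VOLL pricing with $v=1$, demand uniform on $[10,11]$, and two firms with $\xi_k=1$ and $\kappa_k=1/2$. Every profile with $x_1+x_2=10$ and $x_1,x_2\ge1/2$ is an equilibrium. Indeed, each profit is quasiconcave, with left derivative $1/2$ and right derivative $1/2-x_k$.

### 4.3 Limits of Uniqueness

We next show that regularity is the exact requirement within a natural class of resources, namely those whose density is analytic and positive at zero.

**Theorem 4.10.** *Let $f$ be a logconcave density that is positive and real analytic on $[0,b)$, $b\le\infty$, and zero elsewhere. Consider the markets satisfying Assumption 4.1 in which $f_r=f$ and $\beta_r=0$ for all $r\ge1$. The following are equivalent.*

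*(a) The function $t-t^2f'(t)/f(t)$ is nondecreasing on $[0,b)$.*

*(b) Every such market has exactly one equilibrium.*

*(c) Every such market with VOLL pricing, $n=1$, three identical firms in $K_1$ and identical firms in $K_0$ has exactly one equilibrium.*

For example, take a normal law with location $\mu\in[0,1]$ and scale $s$, truncated to $[0,1]$. The function in (a) has derivative $1+(3t^2-2\mu t)/s^2$. This law therefore guarantees uniqueness if and only if $\mu\le\sqrt3\,s$.

Multiplicity also arises with very few firms.

**Proposition 4.11.**

*(i) There is a market satisfying Assumption 4.1 that consists of three identical firms and has at least three equilibria.*

*(ii) There is a duopoly with VOLL pricing, satisfying Assumption 3.1, that has at least two equilibria. One firm is always available, and the other has uniform availability that is positively correlated with demand. Along one branch of equilibria, subsidizing the second firm raises the loss-of-load probability.*

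## 5 Conclusions

For single-technology firms with a common operating cost, joint logconcavity and nondegenerate demand guarantee an equilibrium of the closed loop game, however the plants are correlated. Uniqueness needs more. Under Assumptions 4.1 and 4.4, which describe independent regular resources, the equilibrium is unique and subsidies never raise the expected price or, under VOLL pricing, the loss-of-load probability.

Uniqueness can fail when three firms share an irregular resource. It can also fail when availability rises with demand, as solar output may with cooling load. Models with these features should be checked for multiple equilibria. Partial correlation between resources, technology portfolios and storage are not covered by our uniqueness theorem.

## Appendix: Proofs

**Proof of Lemma 3.2.** If $\gamma<\infty$, then $\phi$ is continuous. If $\gamma=\infty$, the logconcave variable $D-Q(x)$ either has a density or is a nonzero constant. It then almost surely avoids the discontinuity of $\phi$. In both cases $B_k$ is continuous by dominated convergence, with bound $\xi_k\phi(D)$. Monotonicity is clear.

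Convexity is an instance of the Busemann–Ball inequality, and we include its standard transport proof. Fix the rival capacities, put $R=D-\sum_{j\ne k}x_j\xi_j$, and write $B(y)=E[\xi_k\phi(R-y\xi_k)]$.

Suppose first that $(\xi_k,R)$ has a density $p$ on $\mathbb R^2$. By Proposition 2.1, $g(t,q)=\int\phi(r-q)p(t,r)\,dr$ is logconcave, and

$$B(y)=\int_0^\infty t\,g(t,yt)\,dt.$$

Let $y=\lambda_1y_1+\lambda_2y_2$ be a convex combination with $\lambda_i>0$ and $B(y_i)>0$. Define increasing $C^1$ maps $t_i$ on $(0,1)$ by $\int_0^{t_i(\alpha)}s\,g(s,y_is)\,ds=\alpha B(y_i)$. Then $t_i\,g(t_i,y_it_i)\,t_i'=B(y_i)$.

Define $t(\alpha)$ by $1/t=\sum_i\lambda_i/t_i$, and put $\theta_i=\lambda_it/t_i$. We have

$$\sum_i\theta_i=1,\qquad (t,yt)=\sum_i\theta_i\,(t_i,y_it_i),\qquad \frac{t'}{t}=\sum_i\theta_i\frac{t_i'}{t_i}.$$

Logconcavity of $g$ and two uses of the arithmetic-geometric mean inequality give

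$$t\,g(t,yt)\,t'\ \ge\ \prod_i\Big(B(y_i)\frac{t^2}{t_i^2}\Big)^{\theta_i}\ \ge\ \Big(\sum_i\theta_i\frac{t_i}{t}B(y_i)^{-1/2}\Big)^{-2}=\Big(\sum_i\lambda_iB(y_i)^{-1/2}\Big)^{-2}.$$

The integral of the left side over $\alpha\in(0,1)$ is at most $B(y)$. This proves convexity.

If $(\xi_k,R)$ has no density on $\mathbb R^2$, add an independent vector uniform on $[0,\varepsilon]^2$. The sum has a logconcave density. As $\varepsilon\to0$, the corresponding functions $B$ converge pointwise by dominated convergence, and the inequality is preserved. ∎

**Proof of Theorem 3.3.** Fix the rival capacities and let $h=B_k^{-1/2}$, with right derivative $h'$. Where $h$ is finite,

$$MR_k=\frac{h(x_k)-2x_kh'(x_k)}{h(x_k)^3}.$$

For $s<t$, convexity and monotonicity of $h$ give

$$0\le h(t)-h(s)\le(t-s)h'(t)\le th'(t)-sh'(s).$$

Hence the numerator is nonincreasing. The denominator is positive and nondecreasing. Once $h$ is infinite, revenue and $MR_k$ are zero. So $\max\{MR_k,0\}$ is nonincreasing.

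Since $\kappa_k>0$, the sign of $MR_k-\kappa_k$ is nonincreasing in $x_k$. This difference is the right derivative of the continuous function $\Pi_k$, which proves (i) and (ii).

Finally, $B_k(x)\le E[\xi_k\phi(D-x_k\xi_k)]$, and this bound tends to zero as $x_k\to\infty$. There is therefore an $\bar x$ such that every capacity above $\bar x$ earns a negative profit, whatever the rivals do. Proposition 2.3 gives an equilibrium on $[0,\bar x]^K$. It is an equilibrium of the unrestricted game, because zero capacity earns zero. ∎

**Proof of Lemma 4.3.** Suppose that $\psi_\sigma(s)>0$ and $t>s$. If $e(t)\le e(s)$, then $\psi_\sigma(t)\ge(t/s)\psi_\sigma(s)>\psi_\sigma(s)$. This proves the first claim of (ii). The elasticities of the four listed families have the forms

$$0,\qquad p-1-(q-1)\frac{t}{1-t},\qquad p-1-\lambda t,\qquad p-1-p(\lambda t)^p,$$

and all are nonincreasing.

For (i), $\psi_\sigma(s)>0$ and $\sigma\ge1/2$ force $f'(s)<0$. Since $f'/f$ is nonincreasing, we again have $e(t)\le e(s)$.

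For (iii), $\psi_\sigma(t)/\sigma=3\psi_{1/3}(t)+(1/\sigma-3)t$ is strictly increasing. ∎

**Proof of Lemma 4.5.** We show that if $0<U(z)<1$ and $\hat U(z)\ge U(z)$, then

$$\hat U(z+\eta h)\,U(z)\ \ge\ \hat U(z)\,U(z+h)\qquad\text{for all }h\ge0.\tag{4}$$

If $\rho=0$, then $\hat U$ is constant and (4) is immediate. Let $\rho>0$. Then $U$ and $\hat U$ extend to $\mathbb R$ as the survival functions of

$$T=W-\sum_{j\notin I}X_j\zeta_j,\qquad \hat T=\frac1\rho W-\sum_{j\notin I}\frac{Y_j}{\rho}\zeta_j .$$

Both variables have logconcave densities. We have $\eta\le1/\rho$ and $\eta X_j\le Y_j/\rho$. Replace the terms of $\eta T$ by those of $\hat T$ one at a time. At each step the sum of the other terms is logconcave and independent of the term replaced. Proposition 2.2 therefore gives $\eta T\le_{\rm disp}\hat T$.

Take $\ell<1$ with $U(z)\le\ell\le\hat U(z)$. There are unique points $z_1\le z\le z_2$ with $U(z_1)=\ell=\hat U(z_2)$. The dispersive order implies $\hat U(z_2+\eta h)\ge U(z_1+h)$. Hence

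$$\hat U(z+\eta h)\ \ge\ \hat U(z_2+\eta h)\ \ge\ U(z_1+h)\ \ge\ \ell\,\frac{U(z+h)}{U(z)},$$

where the last step uses logconcavity of $U$. To obtain (4), take $\ell=\hat U(z)$, or let $\ell\uparrow1$ if $\hat U(z)=1$.

Part (i) is trivial if $U(s)=0$. Otherwise $0<U(s)<1$, and it follows from (4) with $z=s$ and $h=t-s$, since $\hat U(t)\ge\hat U(s+\eta h)$.

In part (ii), $z>0$ and $U'(z)<0$ imply $0<U(z)<1$. Differentiating (4) at $h=0$ gives $\hat U'/\hat U\ge\eta^{-1}U'/U>U'/U$ at $z$. ∎

**Proof of Proposition 4.6.** Let $\rho<1$ be the minimal ratio. Choose $\eta>1$ with $\eta\rho\le1$ and $Y_j\ge\eta\rho X_j$ for $j\notin I$. Let $U,\hat U$ be the functions of Lemma 4.5 for these data, and put $Z=\sum_{r\in I}X_r\zeta_r$. Since $Y_r=\rho X_r$ on $I$,

$$U(Z)=E[P(S_X)\mid Z],\qquad \hat U(Z)=E[P(S_Y)\mid Z],\qquad E[U'(Z)]=-E[w(S_X)]<0.\tag{5}$$

*Step 1: the case $I=\{0\}$.* Here $Z$ is the constant $z=X_0>0$. By (5), $\hat U(z)=L(Y)\ge L(X)=U(z)$ and $U'(z)<0$. Lemma 4.5(ii) gives

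$$\frac{M_0(Y)}{L(Y)}=1+\sigma_0z\frac{\hat U'(z)}{\hat U(z)}>1+\sigma_0z\frac{U'(z)}{U(z)}=\frac{M_0(X)}{L(X)}>0 .$$

Thus $M_0(Y)>M_0(X)$.

*Step 2: for each $r\in I\setminus\{0\}$, either $M_r(Y)>M_r(X)$ or $E[P(S_Y)-P(S_X)\mid\zeta_r]=0$.*

Write $f=f_r$, $\sigma=\sigma_r$ and $\psi=\psi_\sigma$, and let $(a,b)$ be the interior of the support of $f$. For $t\ge0$, define

$$u(t)=E\Big[P\Big(X_rt+\sum_{j\ne r}X_j\zeta_j\Big)\Big],$$

and define $\hat u$ in the same way with $Y$. The density $f$ is locally Lipschitz on $(a,b)$, bounded, unimodal and exponentially decaying. We may therefore integrate by parts:

$$M_r(X)=\int_a^b(tu+\sigma t^2u')f\,dt=\int_a^bu\,\psi f\,dt+\sigma b^2f(b-)u(b)-\sigma a^2f(a+)u(a).\tag{6}$$

The term at $b$ is absent if $b=\infty$. Write the right side as $\int u\,d\nu$. The finite signed measure $\nu$ does not depend on capacities, so also $M_r(Y)=\int\hat u\,d\nu$.

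Let $t^*=\inf\{t\in(a,b):\psi(t)>0\}$, with $t^*=b$ if this set is empty. By regularity, $\nu$ is nonpositive to the left of $t^*$ and nonnegative to its right. Since $u$ is nonnegative and nonincreasing, $M_r(X)>0$ forces $t^*<\infty$ and $u(t^*)>0$.

Lemma 4.5(i), applied to the set $\{r\}$ with $\eta=1$, shows that

$$s<t,\ \ \hat u(s)>u(s)\quad\Longrightarrow\quad \hat u(t)u(s)\ge\hat u(s)u(t)\ \text{ and }\ \hat u(t)\ge u(t).\tag{7}$$

Put $\theta=\hat u(t^*)/u(t^*)$. There are two cases.

*Case (a): $\theta>1$.* By (7), $\hat u\ge\theta u$ to the right of $t^*$. For $s<t^*$ we have $\hat u(s)\le\theta u(s)$. This is obvious if $\hat u(s)\le u(s)$, and otherwise it follows from (7) with $t=t^*$. So $\hat u-\theta u$ has the sign of $\nu$ on each side of $t^*$ and vanishes at $t^*$. Integrating against $\nu$ gives

$$M_r(Y)\ge\theta M_r(X)>M_r(X).$$

*Case (b): $\theta\le1$.* We use a single-crossing argument of the kind in Karlin and Novikoff (1963). Let $\Delta=\hat u-u$. By (7), $\Delta\le0$ on $[a,t^*]$. Moreover,

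$$\int_a^b\Delta f\,dt=L(Y)-L(X)\ge0.$$

If $\Delta$ vanishes on $(a,b)$, the second alternative of Step 2 holds. Otherwise $\Delta$ is positive somewhere in $(a,b)$. Let $t_0\in[t^*,b)$ be the infimum of such points. Then $\Delta\le0$ on $[a,t_0]$, and $\Delta\ge0$ beyond $t_0$ by (7). In particular, both boundary terms of $\int\Delta\,d\nu$ are nonnegative.

Put $\lambda=\psi(t_0+)\ge0$. Regularity gives $\psi\le\lambda$ on $(a,t_0)$ and $\psi>\lambda$ on $(t_0,b)$. Thus $\Delta\cdot(\psi-\lambda)$ is nonnegative, and it is positive on an open interval. Therefore

$$M_r(Y)-M_r(X)\ \ge\ \int_a^b\Delta\,\psi f\,dt\ >\ \lambda\int_a^b\Delta f\,dt\ \ge\ 0 .$$

*Step 3: if $I\ne\{0\}$, the second alternative cannot hold for every $r\in I\setminus\{0\}$.*

The argument resembles that of Chow (1961) for threshold functions. Suppose the second alternative holds for all such $r$. Then $P(S_Y)-P(S_X)$ has mean zero and is uncorrelated with $Z$. By (5), the function $G=\hat U-U$ satisfies

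$$E[G(Z)]=E[Z\,G(Z)]=0 .$$

The variable $Z$ now has a logconcave density. Let $J\subset(0,\infty)$ be the interior of its support.

Suppose that $G$ does not vanish identically on $J$. It is then positive somewhere in $J$. Let $z_0$ be the infimum of such points. By Lemma 4.5(i), $(z-z_0)G(z)\ge0$ on $J$, with strict inequality on an open interval. This contradicts $E[(Z-z_0)G(Z)]=0$.

Hence $\hat U=U$ on $J$. By (5), $U'(z)<0$ at some $z\in J$, and this contradicts Lemma 4.5(ii). ∎

**Proof of Theorem 4.7.** An equilibrium $x$ exists by Theorem 3.3. Profits are differentiable, so the equilibria are exactly the solutions of (1). In particular, $x$ is feasible for (3).

We first show that $E[w(S_X)]>0$. Otherwise the continuous function $w$ vanishes on the support of $S_X$. That support and the set $\{w>0\}$ are then disjoint intervals, so $P(S_X)$ is almost surely $0$ or almost surely $1$.

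- In the first case all rents are zero. Then $x=0$, which contradicts Assumption 4.1(iii).
- In the second case the firm of Assumption 4.1(iii) has $MR_k(x)=E[\xi_k]\ge B_k(0)>\kappa_k$, which contradicts (1).

Since every $\zeta_r$ is almost surely positive, it follows that

$$A_r(X)>0\quad\text{and}\quad \frac{\partial L}{\partial X_r}(X)<0\qquad\text{for all }r.\tag{8}$$

Now let $y$ be feasible for (3), with totals $Y$, and suppose that $L(Y)\ge L(X)$. We prove that $y=x$.

Suppose that $Y_r<X_r$ for some $r$, and let $I$ be as in Proposition 4.6. Take $r\in I$. Since $X_r>Y_r\ge\beta_r$, the number $m$ of firms in $K_r$ with $x_k>0$ is positive. Let $\bar\kappa_r$ be their average capacity cost, and put

$$\sigma_r=\frac{X_r-\beta_r}{mX_r}.$$

If $r\ge1$, then $f_r$ is $\sigma_r$-regular by Assumption 4.4. Averaging the first-order conditions of these $m$ firms and using (2) gives $M_r(X)=\bar\kappa_r>0$.

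At $y$, the same firms have average capacity at most $(Y_r-\beta_r)/m$, which is at most $\sigma_rY_r$ because $Y_r\le X_r$. Averaging their constraints in (3) gives $M_r(Y)\le\bar\kappa_r$. Thus $M_r(Y)\le M_r(X)$ for every $r\in I$, contrary to Proposition 4.6.

So $Y\ge X$. Since $L$ is nonincreasing, (8) and $L(Y)\ge L(X)$ force $Y=X$. For each firm with $x_k>0$, we have $MR_k(y)\le\kappa_k=MR_k(x)$, so (2) and (8) give $y_k\ge x_k$. Hence $y\ge x$. The group totals agree, so $y=x$.

Every equilibrium is therefore the unique solution of (3). In particular, there is only one. ∎

**Proof of Corollary 4.8.** By Assumption 4.1(iii), $x^*\ne0$.

(i) The new equilibrium is feasible for the original problem (3). It therefore equals $x^*$ or has a strictly smaller value of $L$. It cannot equal $x^*$ if the cost of a firm with $x_k^*>0$ has fallen, by that firm's first-order condition.

(ii) An absent firm is equivalent to one with $\kappa_k>B_k(0)$, since such a firm never invests. Apply (i).

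(iii) After profits are divided by $v$, raising $V$ amounts to lowering all capacity costs, and $L$ becomes the loss-of-load probability. Apply (i).

(iv) Such a profile $y$ is feasible for (3), because $MR_k\le B_k$. It differs from $x^*$, since (2) and (8) give $B_k(x^*)>\kappa_k$ whenever $x_k^*>0$. ∎

**Proof of Theorem 4.10.** Put $\psi(t)=t-t^2f'(t)/f(t)=3\psi_{1/3}(t)$. This function is analytic, with $\psi(0)=0$ and $\psi'(0)=1$. Under (a) it is therefore strictly increasing. Lemma 4.3(i) and (iii) then give Assumption 4.4, and (b) follows from Theorem 4.7. Clearly (b) implies (c).

Suppose that (a) fails. We construct a market that violates (c). Let $F$ be the distribution function of $f$, and let

$$\Psi(t)=\int_0^t\psi f\,ds=3\int_0^ts f(s)\,ds-t^2f(t).$$

Put $\tau=\inf\{t:\psi'(t)<0\}>0$. Both $\psi$ and $\Psi$ are positive on $(0,\tau]$. So there is an open interval $J\subset(0,b)$ near $\tau$ on which $\Psi>0$, $\psi>0$ and $\psi'<0$. On $J$, the function $\Psi$ is strictly increasing, and $F$ is a strictly convex function of $\Psi$ because $dF/d\Psi=1/\psi$.

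Let $\Theta$ have the triangular density $1-|s|$ on $[-1,1]$. Take VOLL pricing with $v=1$ and $D=d+\Theta$. For $t,z>0$, consider the following profile:

- each of the three firms in $K_1$ holds $1/(3z)$;
- each of $N$ firms in $K_0$ holds $(d-t/z)/N$.

Load is lost exactly when $\zeta_1<T:=t+z\Theta$. If $[t-z,t+z]\subset J$, differentiation shows that the marginal revenues in $K_1$ and $K_0$ are, respectively,

$$\tfrac13E[\Psi(T)]\qquad\text{and}\qquad E[F(T)]-\frac{dz-t}{N}\,E[f(T)].\tag{9}$$

We find two pairs $(t_i,z_i)$ at which both expressions agree. Write $T_i=t_i+z_i\Theta$, $F_i=E[F(T_i)]$ and $g_i=E[f(T_i)]$.

Fix $(t_2,z_2)$ with $[t_2-z_2,t_2+z_2]\subset J$. Define $t_0\in J$ by $\Psi(t_0)=E[\Psi(T_2)]$. Jensen's inequality gives $F(t_0)<F_2$. For each small $z_1>0$ there is a $t_1$ with $E[\Psi(T_1)]=E[\Psi(T_2)]$, and $t_1\to t_0$ as $z_1\to0$. We can thus fix $z_1<z_2$ so small that

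$$\delta:=\frac{F_2-F_1}{z_2g_2-z_1g_1}>0\qquad\text{and}\qquad F_1-\delta z_1g_1>0 .$$

Now set

$$d=N\delta+\frac{t_2g_2-t_1g_1}{z_2g_2-z_1g_1}.$$

The second expression in (9) then takes the same value at both pairs. As $N\to\infty$, this value tends to $F_1-\delta z_1g_1>0$, and $d\to\infty$. For large $N$, all capacities and both marginal revenues are therefore positive.

Take these marginal revenues as the capacity costs. Assumption 4.1(iii) holds, since $B_k(0)\ge B_k(x)>MR_k(x)$ at either profile. The two profiles are distinct and both solve (1). By Theorem 3.3(ii), both are equilibria. ∎

**Proof of Proposition 4.11.** In both parts we use VOLL pricing with $v=1$. By Theorem 3.3(ii), it suffices to solve (1).

(i) Let three firms share a resource with density $Ce^{6t}$ on $[0,1]$, and let $D$ be an independent standard exponential variable. At the symmetric profile with total capacity $X$, each firm's marginal revenue is

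$$C\int_0^1\Big(t-\frac X3t^2\Big)e^{(6-X)t}\,dt .$$

It is positive at $X=0$ and equals $-C/6$ at $X=6$. At $X=30$ it exceeds

$$C\int_0^\infty(t-10t^2)e^{-24t}\,dt=\frac{4C}{24^3}>0.$$

It tends to zero as $X\to\infty$. So it takes every sufficiently small value $\kappa>0$ at least three times.

(ii) Let $\xi_1=1$, and let $\xi_2$ be uniform on $[0,1]$. With $\Theta$ triangular as above and independent of $\xi_2$, put

$$D=\tfrac1{10}+\xi_2+\tfrac1{100}\Theta,\qquad \kappa_1=\tfrac15,\qquad \kappa_2=\tfrac25 .$$

Assumption 3.1 holds. For $s\in[1,6]$, let

$$t=\frac{8-s}{20},\qquad x_1=\frac1{10}+\frac ts,\qquad x_2=1-\frac1s .$$

Load is lost exactly when $\xi_2>T:=t-s\Theta/100$, and $T$ takes values in $(0,1)$. Hence $B_1=1-E[T]$ and $B_2=(1-E[T^2])/2$. Using $\partial T/\partial x_1=s$ and $\partial T/\partial x_2=sT$, we obtain

$$MR_1=1-t-sx_1=\tfrac15,\qquad MR_2=\tfrac12-H(s),$$

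where

$$H(s)=\Big(s-\frac12\Big)\Big(\frac{(8-s)^2}{400}+\frac{s^2}{60000}\Big).$$

We have $H(1)<0.07$, $H(3)>0.15$ and $H(6)<0.06$. So $H(s)=1/10$ has a root in $(1,3)$ and a root in $(3,6)$, and each gives an equilibrium.

The function $H$ is strictly increasing on $[1,3]$. A small reduction of $\kappa_2$ therefore raises the first root, and with it the loss-of-load probability $1-t=(12+s)/20$. ∎
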